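# Which Smoothing Kernels Make Birth-Death Augmented Dynamics Sample the Right Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birth-death moves can accelerate Langevin sampling of rare event energy landscapes, but their rates must be computed from smoothed densities. Pampel, Holbach, Hartung, and Valsson (arXiv:2209.00607) convolve both the particle density and the target with a kernel $K$, which keeps the target stationary. We ask for which kernels the resulting mean-field dynamics converges to the target on every landscape that satisfies a log-Sobolev inequality. In dimension two and higher, we prove that this happens if and only if $K(x-y)[K(x)+K(y)]$ is positive semidefinite. The Gaussian kernel fails this test. For every bandwidth, rate factor, and diffusion coefficient, we construct a smooth landscape on which the Gaussian birth-death moves amplify an imbalance between two metastable states, until one of them permanently holds almost all of the mass. The Cauchy kernel passes the test in every dimension. In dimension one, total positivity rules out spurious stationary solutions for the Gaussian kernel.

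## I. Introduction

Langevin dynamics equilibrates quickly inside a metastable state and slowly between such states. An ensemble of independent simulations therefore gives each state roughly the weight it had initially. One remedy is to kill particles in overpopulated regions and duplicate them in underpopulated ones.

Lu, Lu, and Nolen [1] formulated this idea as a Fokker-Planck equation with a birth-death term, and proved an asymptotic convergence rate that does not depend on the barriers. Lu, Slepčev, and Wang [2] weakened the hypotheses. These rates concern a birth-death term that involves the exact particle density, which a simulation has to replace by a kernel estimate. The smoothed terms in Refs. [1, 2] shift the equilibrium, and Ref. [2] studies how the error disappears with the bandwidth.

Pampel *et al.* [3] removed the shift by smoothing the target $\pi$ with the same Gaussian kernel. With their term $\Lambda^{\mathrm{mu}}$, the target is stationary at every bandwidth. They prove convergence under a log-Sobolev inequality and a covariance condition along the solution, which they support by a heuristic argument and a simulation.

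In this work, we ask for which kernels no such extra condition is needed. In dimension $d\ge2$ we find an exact criterion, which involves neither the landscape nor the bandwidth. The Gaussian kernel violates it, and the scheme of Ref. [3] can then settle at a distribution that is almost mutually singular with $\pi$. To our knowledge, neither the criterion nor this failure has been observed before. For a different smoothed term, the choice of kernel is mentioned as an open problem in Ref. [4].

Several of our tools are classical. The Lyapunov function $D_{\mathrm{KL}}(\pi|\rho)$ comes from evolutionary game theory [5], and is used with positive competition kernels in Ref. [6]. Splitting a variance into parts within and between wells is standard in the study of metastability [7]. Our criterion says that multiplication by $K$ and convolution with $K$ have a nonnegative anticommutator. Inequalities of this type for power functions appear in Ref. [8].

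Section II explains the failure informally. Section III contains the theorems and their proofs. Section IV applies the criterion to specific kernels, and Section V discusses what remains open.

## II. Overview of the results

### A. Motivation and context

Smoothing blurs the information on which the birth-death moves are based. One might expect that this can only weaken them, so that at worst we are left with Langevin dynamics. We show that smoothing can also reverse their direction. In a rare event system even a weak reversed drift is decisive, because only the exponentially small flux across the barrier opposes it.

### B. Description of the mechanism

Take a Gaussian kernel of bandwidth $\sigma$ and two closely spaced parallel valleys, labeled $+$ and $-$, with a high ridge between them. Each valley has most of its mass near the origin. The $-$ valley also has a light shoulder at distance $2\sigma$. The $+$ valley has a shoulder at distance $4\sigma$ that is twenty times lighter still.

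Suppose that the $+$ valley is overpopulated. A particle at $4\sigma$ sees the local excess with weight $1/20$, and the deficit at $2\sigma$ with the larger weight $e^{-2}$. It is therefore duplicated. This false signal is divided by $K*\pi$, which is about $e^6$ times smaller at $4\sigma$ than at $2\sigma$. As a result, the $+$ valley gains more than the $-$ valley does. If $\theta$ is the correct weight of the $+$ valley, its actual weight $p$ approximately obeys
$$\dot p=c\,p(1-p)(p-\theta),\qquad c>0 .$$
The correct weight has become the boundary between two traps.

## III. Theory

### A. Langevin dynamics with a smoothed birth-death term

Let $\pi\propto e^{-\beta U}$ be a smooth positive probability density on $\mathbb R^d$. We write $L=\Delta+\nabla\log\pi\cdot\nabla$ and $\mathcal E(g)=\int|\nabla g|^2d\pi$, and $\|\cdot\|_p$ is the norm of $L^p(\pi)$. We call $\pi$ a *landscape* if it satisfies a log-Sobolev inequality $\mathrm{Ent}_\pi(g^2)\le C\mathcal E(g)$. This is the first hypothesis of Theorem 2 in Ref. [3], and it implies a Poincaré inequality.

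A *kernel* is an even function $K\in C^2(\mathbb R^d)$ with bounded first and second derivatives, which tends to zero at infinity and satisfies $K(x)\ge ce^{-C|x|^2}$ for some $c,C>0$. It need not be integrable, since its normalization cancels below.

The mean-field equation of Ref. [3] is
$$\partial_t\rho_t=D\,\nabla\cdot\Big(\rho_t\nabla\log\frac{\rho_t}{\pi}\Big)-\tau_\alpha\Lambda^{\mathrm{mu}}(\rho_t)\rho_t,$$
where
$$\Lambda^{\mathrm{mu}}(\rho)=f_\rho-\int f_\rho\,d\rho,\qquad f_\rho=\log\frac{K*\rho}{K*\pi}.$$
We rescale time by $D$ and set $\tau=\tau_\alpha/D$. Then $h=\rho/\pi$ solves
$$\partial_th=Lh-\tau h\Big(f_\rho-\int f_\rho\,d\rho\Big).\tag{1}$$
The additive correction $\Lambda^{\mathrm{ad}}$ of Ref. [3] differs from $\Lambda^{\mathrm{mu}}$ by a constant in $x$, so after centering it gives the same equation.

We call a probability density $\rho$ *comparable* to $\pi$ if $\log(\rho/\pi)$ is bounded. Equation (1) is globally well posed in this class. To see this, introduce the Markov operator $Ag=K*(g\pi)/K*\pi$ and write $h=u/\int u\,d\pi$, where
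$$\partial_tu=Lu-\tau u\log Au .$$
Picard iteration in $L^\infty$ gives a unique local mild solution. The Feynman-Kac formula and Gronwall's lemma give $\|\log u_t\|_\infty\le e^{\tau t}\|\log u_0\|_\infty$, so the solution is global. Its source term is bounded, so the energy identities below hold for almost every $t$.

On every landscape, and for every $\varepsilon>0$,
$$\int(1+|x|)g^2d\pi\le\varepsilon\,\mathcal E(g)+C_\varepsilon\|g\|_1^2 .\tag{2}$$
Indeed, the entropy inequality gives
$$\lambda\int(1+|x|)g^2d\pi\le \mathrm{Ent}_\pi(g^2)+\|g\|_2^2\log\int e^{\lambda(1+|x|)}d\pi,$$
and the last integral is finite by Herbst's argument [9]. Jensen's inequality gives $\mathrm{Ent}_\pi(g^2)\ge\|g\|_2^2\log(\|g\|_2^2/\|g\|_1^2)\ge r\|g\|_2^2-e^r\|g\|_1^2$. Now take first $\lambda$ and then $r$ large. By Eq. (2) and Rellich's theorem, $H^1(\pi)$ embeds compactly in $L^2(\pi)$.

### B. A positivity condition on the kernel

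**Definition.** A kernel is *admissible* if
$$\sum_{i,j}c_ic_j\,K(x_i-x_j)\,[K(x_i)+K(x_j)]\ge0\tag{3}$$
for all finite families of points $x_i\in\mathbb R^d$ and real numbers $c_i$.

This property is invariant under invertible linear changes of variables, so it does not depend on the bandwidths.

For a probability measure $\mu$ with $m=K*\mu$, and a signed measure $\xi$, let
$$Q_\mu(\xi)=\int\frac{K*\xi}{m}\,d\xi=\frac12\iint K(x-y)[m(x)+m(y)]\,\frac{\xi(dx)}{m(x)}\frac{\xi(dy)}{m(y)} .\tag{4}$$
The useful feature of the second expression is that the square bracket is linear in $\mu$. Differentiating the logarithm along a segment gives
$$J(\rho):=\int f_\rho\,d(\rho-\pi)=\int_0^1Q_{\pi+r(\rho-\pi)}(\rho-\pi)\,dr .\tag{5}$$

Given compactly supported probability measures $\mu_\pm$, we write $\mu_r=r\mu_++(1-r)\mu_-$. We call the pair *reversed* if
$$\kappa:=-\max_{0\le r\le1}Q_{\mu_r}(\mu_+-\mu_-)>0 .$$

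**Lemma 1.**

(a) If $K$ is admissible, then $J(\rho)\ge0$ whenever $\rho$ is comparable to $\pi$. Moreover, $|\log m(x)-\log m(0)|\le C(1+|x|)$ for all $m=K*\mu$, with $C$ depending only on $K$.

(b) If $K$ is not admissible, there is a reversed pair of finitely supported measures.

**Proof.** (a) Translate Eq. (3) by $z$ and integrate against $\mu(dz)$. This shows that $K(x-y)[m(x)+m(y)]$ is positive semidefinite, so $Q_\mu(\xi)\ge0$ for compactly supported $\xi$. The double integrals in Eq. (5) converge absolutely by comparability, so truncation gives $J\ge0$.

The $2\times2$ minors give $K(x-y)[m(x)+m(y)]\le2K(0)\sqrt{m(x)m(y)}$, and hence $m(x)/m(y)\le4K(0)^2/K(x-y)^2$. The second claim follows by taking steps of length at most one.

(b) Choose $x_i,c_i$ that violate Eq. (3), and let $\xi_0=\sum_ic_iK(x_i)\delta_{x_i}$. Then $Q_{\delta_0}(\xi_0)<0$ by Eq. (4). Let $M$ be the total mass of $\xi_0$, and set
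$$\xi=\xi_0-M\delta_z,\qquad\bar\mu=\omega\delta_0+(1-\omega)\delta_z .$$
Since $K$ vanishes at infinity,
$$Q_{\bar\mu}(\xi)\longrightarrow \frac{Q_{\delta_0}(\xi_0)}{\omega}+\frac{M^2}{1-\omega}\qquad\text{as }|z|\to\infty .$$
Thus $Q_{\bar\mu}(\xi)<0$ for some small $\omega$ and large $z$. As $\xi$ has mass zero, it is a multiple of $\nu_+-\nu_-$ for finitely supported probability measures $\nu_\pm$. The pair $\mu_\pm=(1-\varepsilon)\bar\mu+\varepsilon\nu_\pm$ is reversed for small $\varepsilon$. $\square$

### C. Convergence for admissible kernels

**Theorem 1.** Let $d\ge1$ and let $K$ be admissible. For every landscape $\pi$, every $\tau>0$, and every $\rho_0$ comparable to $\pi$, there are $C,c>0$ such that $D_{\mathrm{KL}}(\rho_t|\pi)\le Ce^{-ct}$.

**Proof.** Let $H=D_{\mathrm{KL}}(\pi|\rho_t)=-\int\log h\,d\pi$. Equation (1) gives
$$\dot H=-\mathcal E(\log h)-\tau J(\rho_t),\tag{6}$$
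so $H\le H_0$ by Lemma 1.

Fix a ball $B$ with $\pi(B)\ge1/2$. Since $H\ge-\pi(B)\log\rho_t(B)-\log2$, the mass $\rho_t(B)$ is bounded below uniformly in time, and so is $K*\rho_t(0)$. Lemma 1 now shows that $f=f_{\rho_t}$ satisfies $|f|\le C(1+|x|)$ uniformly in time. In particular, $\bar f:=\int f\,d\rho_t=J+\int f\,d\pi\le J+C$.

For $X=\|h-1\|_2^2$ we obtain
$$\begin{aligned}\tfrac12\dot X&=-\mathcal E(h)-\tau\int(h-1)^2(f-\bar f)\,d\pi-\tau J\\&\le-\mathcal E(h)+C\int(1+|x|)(h-1)^2d\pi+\tau JX\\&\le-X+CH+\tau JX .\end{aligned}$$
The last step uses Eq. (2) and Pinsker's inequality. By Eq. (6), the function $Y=e^{2H}X$ therefore satisfies $\dot Y\le-2Y+C_1H$.

It remains to bound $H$ by the dissipation. The function $g=\log h+H$ has mean zero, and
$$H\le e^H-1=\int(e^g-1-g)\,d\pi .$$
Let $M\ge H_0+1$. Where $g\le M$, the integrand is at most $e^Mg^2$. Where $g>M$, we have $h\ge e^{M-H_0}\ge2$, so the integrand is at most $e^{H_0}h\le4e^{2H_0-M}(h-1)^2$. Taking $M$ large and using the Poincaré inequality gives
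$$2C_1H\le Y+C_2\,\mathcal E(\log h).$$
Hence $\frac d{dt}(Y+C_2H)\le-Y-C_1H$. Gronwall's lemma and $D_{\mathrm{KL}}(\rho_t|\pi)\le X\le Y$ finish the proof. $\square$

### D. Landscapes with two metastable states

For the converse we reduce Eq. (1), uniformly in time, to an equation for the weight of one state.

Fix $\theta\in(0,1)$, $R\ge1$, and $P>0$, and put $\theta_+=\theta$, $\theta_-=1-\theta$. Let $\mu_\pm$ be probability measures with disjoint supports in $\{|x|\le R\}$ such that
$$\mathrm{Var}_{\mu_\pm}(g)\le P\int|\nabla g|^2d\mu_\pm\tag{7}$$
for smooth $g$. Let $w=W_1(\mu_+,\mu_-)$ be their Wasserstein distance. Let $v$ be any number larger than the traces of both covariance matrices. With the probability density $\zeta_s\propto\exp(-|x/s|^2-|x/s|^6)$, define
$$\pi_\pm=\zeta_s*\mu_\pm,\qquad\pi=\theta_+\pi_++\theta_-\pi_- .\tag{8}$$
Letting $s\to0$ raises the barrier between the two states.

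By Theorem 1 of Ref. [10], a mixture satisfies a log-Sobolev inequality if its components do so uniformly and have uniformly bounded pairwise $\chi^2$-divergences. This applies to the strongly log-concave densities $\zeta_s(\cdot-z)$, $|z|\le R$. Hence $\pi$ is a landscape.

For a probability density $h\pi$ with $h\in L^2(\pi)$, set
$$p(h)=\theta_+\int h\,d\pi_+,\qquad S(h)=\sum_\pm\theta_\pm\mathrm{Var}_{\pi_\pm}(h).$$
These measure the weight of the $+$ state and the lack of equilibration within the states. Let also
$$\Gamma(p)=\int\log\frac{K*\mu_p}{K*\mu_\theta}\,d(\mu_+-\mu_-)=\int_\theta^pQ_{\mu_r}(\mu_+-\mu_-)\,dr .\tag{9}$$
We consider the equation
$$\partial_th=Lh-\tau h(f-\bar f),\qquad f=f_{h'\pi},\quad\bar f=\int fh\,d\pi .\tag{10}$$
Here either $h'=h$, which is Eq. (1), or $h'\pi$ is a fixed probability density. In the second case, $h_t$ is $e^{t(L-\tau f)}h_0$ normalized to mass one.

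**Lemma 2.** There are constants $b$ and $C_*$, depending only on $K,\theta,R,P$, with the following property. Suppose that $C_*\tau(v+w)\le1$, put $S_0=(b\tau w)^2v$, and let $s$ be sufficiently small. Then, at almost every time at which $S(h)\le 2S_0$ and $S(h')\le2S_0$,
$$\frac{d}{dt}S(h)<0\quad\text{if }S(h)\ge S_0,\tag{11}$$
and $p=p(h)$, $p'=p(h')$ satisfy
$$\big|\dot p+\tau p(1-p)\Gamma(p')\big|\le C_*\tau^2vw^2 .\tag{12}$$

**Proof.** We write $o(1)$ for terms that vanish as $s\to0$, uniformly in such $h$ and $h'$. Constants $C$ depend only on $K,\theta,R,P$, and they do not depend on $b$ before Step 4. Put $a_\pm=\int h\,d\pi_\pm\le1/\theta_\pm$. Note that $\|h\|_2^2=S(h)+\sum_\pm\theta_\pm a_\pm^2$ is bounded. Let $\mathbb B=\{|x|\le R+1\}$.

*Step 1: the landscape.* Poincaré constants are subadditive under convolution, so $S(h)\le(P+1)\mathcal E(h)$ for $s\le1$.

Integration by parts, with $-x\cdot\nabla\log\zeta_1\ge2|x|^2$, gives $\int|x|^2g^2\zeta_1\le\int(d\cdot g^2+|\nabla g|^2)\zeta_1$. We rescale, translate by $z$, and average over $\mu_\pm(dz)$. Since $1+|x|^2\le C|x-z|^2$ outside $\mathbb B$, this yields
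$$\int_{\mathbb B^c}(1+|x|^2)g^2\,d\pi_\pm\le Cs^2\int(g^2+|\nabla g|^2)\,d\pi_\pm .\tag{13}$$

Let $q=\theta_+\pi_+/\pi$ and $\ell=\log(\pi_+/\pi_-)$. Then
$$Lq=q(1-q)\big[\Delta\ell+(1-2q)|\nabla\ell|^2+\nabla\ell\cdot\nabla\log\pi\big].$$
The ratios $\nabla\pi_\pm/\pi_\pm$ and $\Delta\pi_\pm/\pi_\pm$ are averages of the corresponding ratios for $\zeta_s(\cdot-z)$. The bracket is therefore bounded in absolute value by $C((1+|x|)/s)^{12}$. Also, $q(1-q)\pi\le\min(\pi_+,\pi_-)$. Because the supports of $\mu_\pm$ are a positive distance apart, every moment of $\min(\pi_+,\pi_-)$ vanishes faster than any power of $s$. Thus
$$\int q(1-q)\,d\pi\le\int\min(\pi_+,\pi_-)\,dx=o(1),\qquad\|Lq\|_2=o(1).\tag{14}$$

*Step 2: the birth-death term.* For a test function $\phi$,
$$\int\phi h\,d\pi-\int\phi\,d\big(p\pi_++(1-p)\pi_-\big)=\sum_\pm\theta_\pm\mathrm{Cov}_{\pi_\pm}(h,\phi).\tag{15}$$
If $\phi$ is 1-Lipschitz and $s$ is small, the right-hand side is at most $\sqrt{vS(h)}$. Applied to $\rho'=h'\pi$, this gives
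$$W_1\big(\rho',\,p'\pi_++(1-p')\pi_-\big)\le2b\tau vw\le w,\tag{16}$$
provided $C_*\ge2b$. Hence $W_1(\rho',\pi)\le2w$, and $\rho'$ has first moment at most $6R$.

Any probability measure with first moment at most $6R$ has half of its mass in $\{|x|\le12R\}$. For two such measures, the assumptions on $K$ therefore give
$$\Big|\log\frac{K*\nu}{K*\nu'}\Big|\le C(1+|x|^2),\qquad\Big\|\log\frac{K*\nu}{K*\nu'}\Big\|_{C^1(\mathbb B)}\le CW_1(\nu,\nu').\tag{17}$$
So $\|f\|_{C^1(\mathbb B)}\le Cw$ and $\|f1_{\mathbb B^c}\|_2=o(1)$. It follows that
$$|\bar f|\le Cw+o(1),\qquad\mathrm{Var}_{\pi_\pm}(f)\le Cvw^2+o(1).$$
The numbers $c_\pm=\theta_\pm\mathrm{Cov}_{\pi_\pm}(h,f)$ thus satisfy
$$|c_\pm|\le Cw\sqrt{vS(h)}+o(1).\tag{18}$$
By Eq. (13), $\tau f$ is form-bounded with respect to $\mathcal E$ with relative bound $o(1)$. In particular, $L-\tau f$ is self-adjoint with form domain $H^1(\pi)$.

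*Step 3: equilibration within the states.* Testing Eq. (10) against $h-a_+q-a_-(1-q)$ gives
$$\tfrac12\dot S=-\mathcal E(h)-(a_+-a_-)\int hLq\,d\pi-\tau\sum_\pm\theta_\pm\int(h-a_\pm)^2(f-\bar f)\,d\pi_\pm-\tau\sum_\pm a_\pm c_\pm .$$
The second term is $o(1)$ by Eq. (14). We split the third term at the boundary of $\mathbb B$ and use Eq. (13), which bounds it by $(C\tau w+o(1))\mathcal E(h)$. This is at most $\frac12\mathcal E(h)$ if $C_*$ is large. With Eq. (18),
$$\tfrac12\dot S\le-\frac{S}{2(P+1)}+C_3\tau w\sqrt{vS}+o(1).$$
Choose $b=4(P+1)C_3$. For $S\ge S_0$, the right-hand side is at most $-S_0/(4(P+1))+o(1)$. This proves Eq. (11).

*Step 4: the weight.* Testing Eq. (10) against $q$ gives
$$\dot p=\int hLq\,d\pi-\tau p(1-p)\int f\,d(\pi_+-\pi_-)-\tau\big[(1-p)c_+-pc_-\big].$$
The first term is $o(1)$. By Eq. (18), the last is at most $C\tau^2vw^2+o(1)$ in absolute value. In the middle term, replacing $\pi_\pm$ by $\mu_\pm$ costs $o(1)$. By Eqs. (16) and (17), $f$ differs from $\log(K*\mu_{p'}/K*\mu_\theta)$ by at most $C\tau vw+o(1)$ in $C^1(\mathbb B)$. Therefore
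$$\Big|\int f\,d(\mu_+-\mu_-)-\Gamma(p')\Big|\le C\tau vw^2+o(1),$$
and Eq. (12) follows. $\square$

### E. Failure for all other kernels

**Theorem 2.** Let $d\ge2$, let $K$ be a kernel that is not admissible, and let $\theta\in(0,1)$ and $0<\eta<\frac12\min(\theta,1-\theta)$. For every sufficiently small $\tau>0$ there is a landscape
$$\pi=\theta\pi_++(1-\theta)\pi_-,\qquad\int\min(\pi_+,\pi_-)\,dx\le\eta,$$
with the following properties.

(a) Let $\rho_0=r\pi_++(1-r)\pi_-$ with $r\in(0,1)$. For all large $t$,
$$\|\rho_t-\pi_+\|_{\mathrm{TV}}\le\eta\quad\text{if }r\ge\theta+\eta,\qquad\|\rho_t-\pi_-\|_{\mathrm{TV}}\le\eta\quad\text{if }r\le\theta-\eta .$$
The same holds for all comparable initial data whose ratio to $\pi$ is sufficiently close to $\rho_0/\pi$ in $L^2(\pi)$.

(b) There are stationary solutions $\rho_\pm\ne\pi$, comparable to $\pi$, with $\|\rho_\pm-\pi_\pm\|_{\mathrm{TV}}\le\eta$.

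If $K$ is Gaussian, with any covariance matrix, such a landscape exists for **every** $\tau>0$.

**Proof.** We first construct reversed pairs as in Section III D, with $R$ and $P$ fixed and $v$ bounded, for which
$$\tau(v+w)+\tau vw^2/\kappa\tag{19}$$
is as small as we wish.

*Step 1: general kernels.* Take the pair from Lemma 1(b). Within a bounded region, being reversed is stable under small weak perturbations. We may therefore assume that all atoms of the two measures have pairwise distinct first coordinates.

Consider the atoms of $\mu_-$ together with the atoms of $\mu_+$ shifted by $-e_2$. Join these points, in the order of their first coordinates, by a polygonal path $\gamma_-$. Since $\gamma_-$ is a graph over the first axis, it is disjoint from $\gamma_+=\gamma_-+e_2$. Moreover, $\gamma_\pm$ carries $\mu_\pm$.

Mix a small multiple of the arclength measure on $\gamma_\pm$ into $\mu_\pm$. The pair remains reversed. It satisfies Eq. (7), because the squared oscillation of $g$ on a path is at most its length times the integral of $|\nabla g|^2$ along it. For this fixed pair, the quantity (19) vanishes as $\tau\to0$.

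*Step 2: Gaussian kernels.* After a rotation and a dilation, which only change $\tau$, we may assume that $K(te_1)\propto e^{-t^2/2}$. We identify $t$ with $te_1$. Let $\lambda$ be the uniform distribution on $[0,4]$, and put
$$\nu_+=\tfrac12\big(\tfrac{19}{20}\delta_0+\tfrac1{20}\delta_4+\lambda\big),\qquad\nu_-=\tfrac12(\delta_2+\lambda).$$
Then $2(\nu_+-\nu_-)=\frac1{20}(\delta_4-\delta_0)-(\delta_2-\delta_0)$. On the first axis, $K(x-y)/K(x)=e^{xy-y^2/2}$. Hence
$$\begin{aligned}4Q_{\delta_0}(\nu_+-\nu_-)&=(e^4-1)e^{-2}-\tfrac1{20}(e^8-1)(e^{-2}+e^{-8})+\tfrac1{400}(e^{16}-1)e^{-8}\\&<e^2-\frac{e^6}{20}+\frac{e^8}{400}<-5 .\end{aligned}$$

Let $\mu_\pm$ be the translate of $(1-\varepsilon)\delta_0+\varepsilon\nu_\pm$ by $\pm\varepsilon^2e_2$. The supports are disjoint segments, and we may take $R=5$. Along each segment $\mu_\pm\ge(\varepsilon/8)\,dt$, so
$$\mathrm{Var}_{\mu_\pm}(g)\le\varepsilon\sup_t|g(t)-g(0)|^2\le4\varepsilon\int_0^4|g'|^2dt\le32\int|\nabla g|^2d\mu_\pm .$$
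Thus $P=32$ works for every $\varepsilon$. We may take $v=17\varepsilon$, and $w=O(\varepsilon)$.

As $\varepsilon\to0$, the measures $(\mu_+-\mu_-)/\varepsilon$ converge to $\nu_+-\nu_-$ uniformly against 1-Lipschitz functions. The functions $K(x-y)/K*\mu_r(x)$ converge to $K(x-y)/K(x)$ locally in $C^2$, uniformly in $r$. Hence $\kappa\ge\varepsilon^2$ for small $\varepsilon$. For any fixed $\tau$, the quantity (19) is $O(\varepsilon)$.

*Step 3: trapping.* Put $\eta_1=\eta/2$. By Step 1 or Step 2, we can arrange that
$$C_*\tau(v+w)\le1,\qquad C_*\tau vw^2\le\tfrac12\kappa\eta_1^3,\qquad S_0\le\eta_1^2 .$$
Define $\pi$ by Eq. (8) with $s$ small. By Eq. (11), the set $\{S\le S_0\}$ is forward invariant. On this set, Eqs. (9) and (12) give
$$\operatorname{sgn}(p'-\theta)\,\dot p\ge\tfrac12\tau\kappa\eta_1^3\qquad\text{if }|p'-\theta|\ge\eta_1\text{ and }p\in[\eta_1,1-\eta_1].\tag{20}$$

The initial datum in (a) is $h_0=\frac r\theta q+\frac{1-r}{1-\theta}(1-q)$. By Eq. (14), $S(h_0)=o(1)$ and $p(h_0)=r+o(1)$, uniformly in $r$. If $r\ge\theta+\eta$, we therefore have $S<S_0$ and $p>\theta+\eta_1$ in an $L^2(\pi)$-neighborhood of $h_0$. By Eq. (20), $p$ reaches $1-\eta_1$ in finite time and never falls below that value again. From then on, Eq. (15) gives
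$$\|\rho_t-\pi_+\|_{\mathrm{TV}}\le\sqrt{S_0}+\eta_1\le\eta .$$
The case $r\le\theta-\eta$ is symmetric.

*Step 4: stationary solutions.* Consider the nonempty, closed, bounded, convex set
$$\mathcal C=\Big\{h\in L^2(\pi):\ h\ge0,\ \int h\,d\pi=1,\ S(h)\le S_0,\ p(h)\ge1-\eta_1\Big\}.$$
For $h'\in\mathcal C$, the operator $-L+\tau f_{h'\pi}$ has compact resolvent and a simple positive ground state $\Phi(h')$, which we normalize to mass one. The solution of Eq. (10) with $h'$ fixed and $h_0=h'$ stays in $\mathcal C$, by Eqs. (11) and (20). It converges to $\Phi(h')$, so $\Phi(\mathcal C)\subset\mathcal C$.

The eigenvalue equation and Eq. (13) bound $\Phi(\mathcal C)$ in $H^1(\pi)$, so this set is relatively compact in $L^2(\pi)$. If $h'_n\to h'$, the functions $f_{h_n'\pi}$ converge pointwise under the bound (17). Every limit point of $\Phi(h'_n)$ is then a nonnegative eigenfunction of mass one, and so equals $\Phi(h')$. Thus $\Phi$ is continuous, and Schauder's theorem gives a fixed point $h$. It is continuous and positive, and it solves
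$$Lh=Vh,\qquad V=\tau\Lambda^{\mathrm{mu}}(h\pi),\qquad|V|\le C(1+|x|^2).$$

It remains to show that $\log h$ is bounded. For large $|x|$ we have $-x\cdot\nabla\log\pi\ge c|x|^6$, and hence $L|x|^{-1}\ge c|x|^3/2$. For large $R_1$, the functions $\psi_\pm=2\mp R_1/|x|$ therefore satisfy $L\psi_+\le V\psi_+$ and $L\psi_-\ge V\psi_-$ on $\{|x|\ge R_1\}$. Choose $M$ with $\psi_-/M<h<M\psi_+$ on the sphere $|x|=R_1$.

Let $g$ be the positive part of $h-M\psi_+$, or of $\psi_-/M-h$, extended by zero inside that sphere. Testing against $g$ gives $\mathcal E(g)+\int Vg^2d\pi\le0$. Since $h$ is the ground state, this form is nonnegative and vanishes only on multiples of $h$. Hence $g=0$, and $\rho_+=h\pi$ is comparable to $\pi$.

Finally, $\rho_+\neq\pi$ because $\|\pi-\pi_+\|_{\mathrm{TV}}\ge(1-\theta)(1-\eta)>\eta$. The construction of $\rho_-$ is the same. $\square$

When $\theta$ and $\eta$ are small, a solution that starts close to $\pi$ in total variation ends up at distance almost one from it. The covariance condition of Ref. [3] necessarily fails along such a solution. Theorems 1 and 2 together answer our question.

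**Corollary.** For a kernel $K$ on $\mathbb R^d$ with $d\ge2$, the following are equivalent.

1. $K$ is admissible.
2. On every landscape and for every $\tau>0$, every solution with comparable initial data converges to $\pi$.
3. On every landscape and for every $\tau>0$, the only stationary solution comparable to $\pi$ is $\pi$ itself.

### F. The one-dimensional case

The construction above places two valleys side by side, which is impossible on a line. The restriction to $d\ge2$ cannot be removed from the Corollary.

**Theorem 3.** Let $d=1$ and let $K$ be Gaussian. On every landscape, for every bandwidth and every $\tau>0$, the only stationary solution comparable to $\pi$ is $\pi$ itself.

A function $T(x,y)$ is *totally nonnegative* if $\det[T(x_i,y_j)]\ge0$ for all increasing finite sequences $(x_i)$ and $(y_j)$ of equal length. We use the following classical facts [11, 12].

- The Gaussian $K(x-y)$ is totally nonnegative.
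- So is $\phi(\min(x,y))\,\psi(\max(x,y))$ when $\phi,\psi>0$ and $\phi/\psi$ increases. The resolvent of a one-dimensional diffusion has an integral kernel of this form.
- The property is preserved by composition, by multiplication with positive functions of one variable, and by integration over ordered disjoint intervals.
- The eigenvalues of a totally nonnegative matrix are real and nonnegative.

**Proof.** First, $A$ is bounded on $L^2(\pi)$. On a unit interval $I$ we have $m=K*\pi\ge K(1)\pi(I)$. Summing over the unit intervals of a partition shows that $K*(\pi/m)$ is bounded. By Jensen's inequality,
$$\|Ag\|_2^2\le\int g^2\,K*(\pi/m)\,d\pi\le C\|g\|_2^2 .$$

Let $\rho=h\pi$ be stationary, and put $u=h\exp(-\int f_\rho\,d\rho)$. Then $Lu=\tau u\log Au$, so $g=u-1$ solves
$$Lg=Bg,\qquad B=aA,\qquad a=\tau u\,\frac{\log Au}{Au-1}.$$
The quotient is read as one where $Au=1$. The function $a$ is bounded above and below by positive constants.

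For $\varepsilon>0$, the operator $(\varepsilon-L)^{-1}B$ is compact and has a totally nonnegative integral kernel. Its compressions to step functions on increasingly fine interval partitions are totally nonnegative matrices, and they converge to it in norm. The spectrum is continuous under norm limits of compact operators, so the spectrum of $(\varepsilon-L)^{-1}B$ lies in $[0,\infty)$.

We now remove $\varepsilon$. The operator $-L$ has a spectral gap, and $\int B1\,d\pi=\int a\,d\pi>0$. Splitting a function into its mean and a remainder shows that $-L+tB$ is coercive for some small $t\in(0,1)$. The operators
$$T_\varepsilon=(\varepsilon-L+tB)^{-1}B$$
are therefore compact and norm continuous in $\varepsilon\ge0$. For $\varepsilon>0$, their nonzero eigenvalues have the form $\lambda/(1+t\lambda)$, where $\lambda$ is an eigenvalue of $(\varepsilon-L)^{-1}B$. Hence the spectrum of $T_0$ also lies in $[0,\infty)$.

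But $Lg=Bg$ means that $T_0g=-g/(1-t)$. Thus $g=0$ and $\rho=\pi$. $\square$

## IV. Applications

### A. Comparison of kernels

**Proposition 1.**

(a) No kernel that decays faster than every exponential is admissible. This includes all Gaussian kernels.

(b) The Cauchy kernel $K(x)=(1+x^\top\Sigma^{-1}x)^{-1}$ is admissible in every dimension, for every positive definite $\Sigma$.

(c) The integrable kernel $K(x)=\prod_j\operatorname{sech}(x_j/\sigma_j)$ is admissible for $d\le2$.

**Proof.** Part (a) is Lemma 1(a) with $\mu=\delta_0$.

For (b), direct calculation gives
$$K(x-y)[K(x)+K(y)]=K(x)K(y)\Big[1+K(x-y)+2\,x^\top\Sigma^{-1}y\,K(x-y)\Big].\tag{21}$$
The function $K(x-y)$ is positive semidefinite, being a mixture of Gaussians. By Schur's product theorem, so is each term on the right.

For (c), it suffices to take $d=2$ and $\sigma_j=1$. Then $1/K(x)=\frac14\sum_ae^{a\cdot x}$, where $a$ runs over $\{\pm1\}^2$. Hence
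$$\frac{K(x-y)[K(x)+K(y)]}{K(x)K(y)}=\frac12\sum_ae^{a\cdot x/2}e^{a\cdot y/2}\cosh\Big(\frac{a\cdot(x-y)}2\Big)K(x-y).$$
The Fourier transform of $\cosh(a\cdot z/2)K(z)$ is a positive multiple of
$$\operatorname{Re}\prod_{j=1}^2\big(\cosh k_j+ia_j\sinh k_j\big)^{-1},$$
where $k$ is a constant multiple of the frequency. Each factor has argument less than $45^\circ$ in absolute value, so the real part is positive. Every summand is therefore positive semidefinite. $\square$

Only the kernel routine of the algorithm in Ref. [3] has to change in order to use (b) or (c).

### B. Barrier height and underdamped dynamics

The Cauchy kernel retains the purpose of the birth-death moves, which is to correct the weights without waiting for barrier crossings. We measure errors in the kernel norm $\|\xi\|_K^2=\iint K(x-y)\,\xi(dx)\xi(dy)$.

**Proposition 2.** For the Cauchy kernel, every landscape, and every $\rho_0$ comparable to $\pi$,
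$$\int_0^\infty\|\rho_t-\pi\|_K^2\,dt\le\frac2\tau\,D_{\mathrm{KL}}(\pi|\rho_0).$$

**Proof.** Write $K_z=K(\cdot-z)$ and $m=\int K_z\,\mu(dz)$. In Eq. (4), apply Eq. (21) to each $K_z$ and keep only the middle term. For compactly supported $\xi$, convexity then gives
$$2Q_\mu(\xi)\ge\int\|K_z\xi/m\|_K^2\,\mu(dz)\ge\|\xi\|_K^2 .$$
By truncation and Eq. (5), $J(\rho)\ge\frac12\|\rho-\pi\|_K^2$. Now integrate Eq. (6). $\square$

**Remark.** The same bound holds for the position marginal in the underdamped scheme of Ref. [3], with $\tau$ replaced by $\tau_\alpha$ and the divergence taken on phase space. Let $(P_t)$ be the Markov semigroup that propagates densities relative to the Gibbs measure. Duhamel's formula gives $h_{t+\varepsilon}=P_\varepsilon h_t-\varepsilon\tau_\alpha h_t\Lambda^{\mathrm{mu}}+o(\varepsilon)$ in $L^2$. By Jensen's inequality, $P_\varepsilon$ does not increase $H$. Since $\log h_t$ is bounded locally uniformly in time, the upper right derivative of $H$ is at most $-\tau_\alpha J$, which is all that the proof uses.

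## V. Summary and Outlook

Smoothing the target together with the particle density keeps the target stationary, but the kernel decides whether it attracts all solutions. In dimension $d\ge2$, convergence on every landscape is equivalent to the positive semidefiniteness of $K(x-y)[K(x)+K(y)]$. For the Gaussian kernel, no choice of bandwidth or rate factor works on all landscapes. For the Cauchy kernel, every choice does.

Our counterexamples do not conflict with the simulations of Ref. [3]. In the Gaussian example the two valleys are closer than the bandwidth, and the reversed drift is slow. All results concern the mean-field equation, and we have not determined how many particles are needed to observe the trap.

Two further questions remain open. Theorem 3 excludes spurious stationary solutions in dimension one, but it does not exclude oscillating solutions. We also do not know whether admissible kernels that are integrable exist in every dimension.
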